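\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}{\;|\;}
\newcommand{\scp}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
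\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\ind}{Ind}

\title{The Defect of Geometric Duality and the Complexity of Approximating Tame Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear vector optimization problem with $q$ objectives, the dimensions of corresponding primal and dual faces add up to $q-1$. In a convex problem the sum may be smaller. We show that, for semialgebraic or more generally o-minimal data, the largest generic shortfall $\delta$ determines the complexity of polyhedral approximation. For a convex body of this kind, the least total number of faces of an $\eps$-approximating polytope is $\eps^{-\delta/2+o(1)}$. The same holds for flags, and the volume entropy of the Hilbert geometry of the body is the integer $\delta$. For such vector optimization problems with a solid ordering cone, primal and dual Benson type algorithms make at most $\eps^{-\delta/2+o(1)}$ cuts of depth greater than $\eps$ in any fixed bounded part of the outcome space.
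\end{abstract}

\section{Introduction}

Geometric duality pairs the faces of the upper image $\P\subseteq\R^q$ of a vector optimization problem with the faces of a dual image $\D$. For linear problems, Heyde and L\"ohne \cite{HL} proved that corresponding faces satisfy $\dim F+\dim F^*=q-1$. Heyde \cite{Heyde} extended the pairing to the exposed faces of convex problems. There the dimension formula fails, and he replaced it by a polarity between second-order indicatrices. The main use of this theory is in algorithms that approximate $\P$ by polyhedra \cite{LRU,ATU}. This raises the question of how complicated such polyhedra must be, and whether the answer can be read off from the duality map.

The worst case is well understood. A convex body in $\R^d$ can be approximated within Hausdorff distance $\eps$ using $O(\eps^{-(d-1)/2})$ facets \cite{Dudley} or vertices \cite{BI}. Arya, da Fonseca and Mount \cite{AFM} obtained this bound for the total number of faces up to logarithmic factors, and these were removed in \cite{AAFM}. The order is attained by smooth bodies. Ararat, Ulus and Umer \cite{AUU} proved the corresponding rate for an outer approximation algorithm in vector optimization. For an individual body, Vernicos and Walsh \cite{VW} showed that the exponent for the number of flags is half the volume entropy of its Hilbert geometry. This entropy lies between $0$ and $d-1$ \cite{Tholozan,VW} and need not be an integer \cite{BBV}. The sets arising in conic optimization are typically neither smooth nor polyhedral, and to our knowledge no general formula for their exponent was known.

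In this article we determine the exponent for every convex body $S$ that is definable in an o-minimal structure, in particular for every semialgebraic one. At a generic pair of corresponding faces, the shortfall in the dimension formula equals the number of finite nonzero axes of the indicatrix. We call the largest generic shortfall the \emph{defect} $\delta$. It is also the dimension of the set of exposed faces, which often makes it easy to compute. We prove that, for every $\eta>0$, the least number $n(\eps)$ of faces of a polytope within distance $\eps$ of $S$ satisfies
\[
c\,\eps^{-\delta/2}\;\le\; n(\eps)\;\le\; c_\eta\,\eps^{-\delta/2-\eta}.
\]
The same bounds hold for flags. For semialgebraic $S$, the factor $\eps^{-\eta}$ can be replaced by a power of $\log(1/\eps)$. We do not know whether it can be omitted in general. It follows that the volume entropy of a definable Hilbert geometry equals $\delta$. For definable vector optimization problems with a solid ordering cone, the defect also replaces $q-1$ in the bound on the number of cuts that Benson type algorithms make in a bounded region, again up to $\eta$.

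The main difficulty is the upper bound. The defect only takes account of generic faces, whereas an approximation must also cover the degenerate part of the boundary. There strict complementarity fails, curvatures tend to zero or infinity, and chains of faces may depend on more than $\delta$ parameters. We rescale the set near such places and show that a large local complexity produces nilpotent symmetries of a limit cone. Those symmetries that make the complexity grow move a suitable face freely, so they form a space of dimension at most $\delta$.

Section \ref{sect:prelim} fixes notation and recalls the results we use. Section \ref{sect:defect} introduces the defect. Section \ref{sect:packing} contains the central packing estimate, and Section \ref{sect:approx} derives the approximation theorem from it. In Section \ref{sect:vectopt} we return to vector optimization and treat semidefinite problems as an example.

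\section{Preliminaries}\label{sect:prelim}

We write $|\cdot|$ for the Euclidean norm, $\B$ for its closed unit ball, $d_H$ for the Hausdorff distance and $\Pi_S$ for the metric projection onto a closed convex set $S$. A \emph{convex body} is a compact convex set with nonempty interior. A \emph{flag} of a $d$-dimensional polytope is a chain of faces $F_0\subset\dots\subset F_{d-1}$ with $\dim F_i=i$. The letter $c$ denotes positive constants that may change from line to line.

\subsection{Convex Analysis and Geometric Duality}

Let $f:\R^n\to\R\cup\{+\infty\}$ be proper, closed and convex, with conjugate $f^*$. The function
\[
\gap(x,u):=f(x)+f^*(u)-\scp{x,u}
\]
is nonnegative and vanishes exactly if $u\in\partial f(x)$. Put
\[
F_u:=\{(x,f(x))\st x\in\partial f^*(u)\},\qquad F^*_x:=\{(u,f^*(u))\st u\in\partial f(x)\}.
\]
The nonempty sets of these two forms are the faces of $\epi f$ and $\epi f^*$ that are exposed by nonvertical hyperplanes. By \cite[Section 3]{Heyde}, the map
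\[
\Psi(F_x^*):=\bigcap_{u\in\partial f(x)}F_u
\]
is an inclusion reversing bijection between the two classes. Moreover,
\begin{equation}\label{eq:ri}
\Psi(F^*_x)=F_u\quad\text{for every }u\in\ri\partial f(x).
\end{equation}
Indeed, for $\tilde x\in\partial f^*(u)$ the function $\gap(\tilde x,\cdot)$ is affine and nonnegative on $\partial f(x)$. As it vanishes at $u$, it vanishes on all of $\partial f(x)$.

If $f$ is twice epi-differentiable at $x$ relative to $u$, its \emph{indicatrix} is $\ind f(x|u):=\{\xi\st d^2f(x|u)(\xi)\le1\}$. Its polar is $\ind f^*(u|x)$, see \cite[Section 4]{Heyde}.

By Moreau's theorem, every $z\in\R^n$ has a unique decomposition
\[
z=x(z)+u(z),\qquad u(z)\in\partial f(x(z)).
\]
Both maps are nonexpansive gradients of convex functions, and $u(\cdot)$ is the gradient of $z\mapsto f(x(z))+\frac12|u(z)|^2$, see \cite{RW}. In particular, $f(x(z))$ is continuous in $z$.

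We apply these notions to a nonempty closed convex set $S$ through its indicator function. Then $x(z)=\Pi_Sz$, and the sets $F_u$ are copies of the exposed faces of $S$. Here $S$ counts as an exposed face of itself.

\subsection{Definable Sets}

We fix an o-minimal expansion of the real field. \emph{Definable}, or \emph{tame}, means definable in it with parameters. The reader may think of semialgebraic sets throughout. A \emph{definable family} is the collection of fibres of one definable set.

We use the basic theory in \cite{vdD} freely. The dimension of a definable set is preserved by closure and by definable bijections. It is not increased by definable maps, and it drops by at least $j$ under a map all of whose nonempty fibres have dimension at least $j$. Outside a subset of smaller dimension, a definable set is a $C^1$ manifold and a definable map on it is $C^1$. We also need the following facts.

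\begin{itemize}
\item[(D1)] In a definable family of subsets of a fixed ball, all of dimension at most $j$, the $j$-dimensional Hausdorff measures are uniformly bounded. This follows from uniform finiteness and the Cauchy--Crofton formula, see \cite{YC}.
\item[(D2)] A Hausdorff limit of compact sets from a definable family is definable. If these sets have dimension at most $j$, so has the limit \cite{vdDlim,LS}.
\item[(D3)] For a semialgebraic family $(Z_t)_{t>0}$ of sets of finite volume, $\vol Z_t$ is a polynomial in globally subanalytic functions of $t$ and their logarithms \cite{CLR}. If these volumes are positive, Puiseux expansion therefore gives $\vol Z_t\sim c\,t^{-\gamma}|\log t|^\kappa$ as $t\searrow0$, with $\gamma\in\mathbb Q$ and an integer $\kappa\ge0$.
\end{itemize}

We encode an affine subspace by its point nearest to the origin and the orthogonal projector onto its direction space. This gives a meaning to convergence of affine subspaces and to definable sets of them.

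\subsection{Order Intervals}

A closed convex cone $G\subseteq\R^N$ is \emph{proper} if it has nonempty interior and contains no line. Its dual cone is denoted by $G^+$. We write $x\le y$ if $y-x\in G$, and $[x,y]:=\{z\st x\le z\le y\}$. For $x\in\Int G$ the interval $[-x,x]$ is a symmetric convex body, a translate of the Macbeath region of $G$ at $x$. Let $|\cdot|_x$ be the norm with this unit ball.

Let $g(x)$ be the unique lower triangular matrix with positive diagonal such that $g(x)\B$ is the ellipsoid of largest volume in $[-x,x]$. It depends definably on $x$ and on $G$, if $G$ ranges over a definable family. John's theorem gives
\begin{equation}\label{eq:john}
g(x)\B\subseteq[-x,x]\subseteq\sqrt N\,g(x)\B .
\end{equation}
Thus the Euclidean norm $\|w\|_x:=|g(x)^{-1}w|$ satisfies $|w|_x\le\|w\|_x\le\sqrt N|w|_x$.

Two points $x,y\in\Int G$ are \emph{$\lambda$-close} if $x\le\lambda y$ and $y\le\lambda x$. A set is \emph{separated} if no two distinct points of it are $2$-close. For the points $x$ of a separated set, the intervals $[x/2,x]$ are pairwise disjoint. Each of them is a translate of $\frac14[-x,x]$.

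\section{The Defect of the Duality Map}\label{sect:defect}

In this section $f$ is proper, closed, convex and definable. We call $z\in\R^n$ \emph{regular} if $x(\cdot)$ is $C^1$ near $z$ and the Jacobians $x'$ and $u'=I-x'$ have constant rank near $z$. The regular points form a dense open definable set. At such a point $x'(z)$ is symmetric, with eigenvalues in $[0,1]$. Let $E_1$ and $E_0$ be the eigenspaces for $1$ and $0$, let $E:=(E_0+E_1)^\perp$, and put $r(z):=\dim E$.

Part (i) of the next proposition is a form of generic strict complementarity, compare \cite{PT,BDL}. Part (ii) is a case of Rockafellar's second-order theory.

\begin{proposition}\label{prop:regular}
Let $z$ be regular, $x=x(z)$ and $u=u(z)$.

(i) We have $x\in\ri\partial f^*(u)$ and $u\in\ri\partial f(x)$, and these sets have the direction spaces $E_1$ and $E_0$. Hence $F_u=\Psi(F_x^*)$ and
\[
\dim F_u+\dim F_x^*=n-r(z).
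\]

(ii) The function $f$ is twice epi-differentiable at $x$ relative to $u$, and $\ind f(x|u)$ is the sum of $E_1$ and an $r(z)$-dimensional ellipsoid in $E$.

(iii) There are a closed ball $Z$ in $z+E$, centred at $z$ and of positive radius, and $c>0$ such that
\[
\gap(x(z_2),u(z_1))\ge c\,|z_1-z_2|^2\qquad\text{for all }z_1,z_2\in Z.
\]
\end{proposition}

\begin{proof}
(i) The fibre of $u(\cdot)$ through $z$ is the convex set $\partial f^*(u)+u$. By the constant rank theorem it is, near $z$, a manifold with tangent space $\ker u'(z)=E_1$. So $z$ is a relative interior point and $E_1$ is the direction space. The same argument applies to the fibre $x+\partial f(x)$ of $x(\cdot)$. Now use \eqref{eq:ri}.

(ii) Near $(x,u)$ the graph of $\partial f$ is a $C^1$ manifold with tangent space $\{(x'(z)h,u'(z)h)\st h\in\R^n\}$. By \cite[Theorem 13.40]{RW}, $f$ is twice epi-differentiable at $x$ relative to $u$, and this space is the graph of the subdifferential of $\frac12d^2f(x|u)$. Take an orthonormal eigenbasis of $x'(z)$ with eigenvalues $\lambda_i$. Then $d^2f(x|u)(\xi)$ equals $\sum_{\lambda_i>0}(\lambda_i^{-1}-1)\xi_i^2$ on $E_0^\perp$ and $+\infty$ elsewhere.

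(iii) The form $\scp{u'(z)h,x'(z)h}$ is positive definite on $E$. For a small ball $Z$ we thus have $\scp{u'(\zeta)h,x'(\tilde\zeta)h}\ge2c|h|^2$ for all $h\in E$ and $\zeta,\tilde\zeta\in Z$. By Moreau's theorem the derivative of $f(x(\cdot))$ at $\zeta$ in direction $h$ is $\scp{u(\zeta),x'(\zeta)h}$. With $h=z_2-z_1$ we obtain
\begin{align*}
\gap(x(z_2),u(z_1))&=f(x(z_2))-f(x(z_1))-\scp{u(z_1),x(z_2)-x(z_1)}\\
&=\int_0^1\!\!\int_0^\tau\scp{u'(z_1+\sigma h)h,\,x'(z_1+\tau h)h}d\sigma\,d\tau\ \ge\ c|h|^2.\qedhere
\end{align*}
\end{proof}

\begin{definition}
The \emph{defect} of $f$ is $\delta(f):=\max\{r(z)\st z\text{ regular}\}$. The defect $\delta(S)$ of a nonempty definable closed convex set $S$ is that of its indicator function.
\end{definition}

A face is determined by its affine hull. We may therefore regard the nonempty faces $F_u$ as the points of a definable set $\F(f)$ of affine subspaces of $\R^{n+1}$. Likewise $\F(S)$ denotes the set of exposed faces of $S$.

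\begin{lemma}\label{lem:cover}
Let $\LL$ be a definable set of affine subspaces of $\R^{n+1}$. Suppose that, whenever $u\in\partial f(x)$, some $L\in\LL$ contains $(x,f(x))$ and has direction space orthogonal to $(u,-1)$. Then $\dim\F(f)\le\dim\LL$.
\end{lemma}

\begin{proof}
Given $F=F_u\neq\emptyset$, apply the assumption to $u$ and some $x\in\ri\partial f^*(u)$. We obtain $L\in\LL$ such that $L\cap\epi f$ is contained in $F$ and meets $\ri F$. A given $L$ has this property for at most one face, since a face that meets $\ri F$ contains $F$. So there is a definable map from a subset of $\LL$ onto $\F(f)$.
\end{proof}

\begin{theorem}\label{thm:dim}
We have $\delta(f)=\dim\F(f)$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:regular}(iii), the map $z\mapsto F_{u(z)}$ is injective on $Z$. Hence $\dim\F(f)\ge\delta(f)$.

Let $z=x+u$ be regular. For $\tilde x\in\partial f^*(u)$ and $\tilde u\in\ri\partial f(x)$ we have $F_{\tilde u}=F_u$ by \eqref{eq:ri}, and therefore $u(\tilde x+\tilde u)=\tilde u$. So the above map is constant near $z$ on $z+E_0+E_1$, a space of dimension $n-r(z)$. Treating each value of $r$ separately, we see that $\LL_0:=\{\aff F_{u(z)}\st z\text{ regular}\}$ has dimension at most $\delta(f)$.

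An arbitrary $z$ is a limit of regular points $z_m$. A subsequence of $\aff F_{u(z_m)}$ converges to an affine subspace that contains $(x(z),f(x(z)))$ and is orthogonal to $(u(z),-1)$. Thus Lemma \ref{lem:cover} applies to $\cl\LL_0$.
\end{proof}

Consequently $\delta(S)$ is invariant under affine isomorphisms, and a convex body $S$ has the same defect as the cone generated by $S\times\{1\}$. We will also need that the defect cannot increase in a tame limit. For closed convex cones, $G_m\to G$ means that $G_m\cap\B\to G\cap\B$ in the Hausdorff metric. This implies $\Pi_{G_m}z\to\Pi_Gz$ for all $z$.

\begin{lemma}\label{lem:limit}
Let $G_m$ be closed convex cones from a definable family, with $\delta(G_m)\le\ell$ and $G_m\to G$. Then $G$ is definable and $\delta(G)\le\ell$.
\end{lemma}

\begin{proof}
The cone $G$ is definable by (D2). Let $\LL_m$ be the closure of the set of linear spans of exposed faces of $G_m$. These sets belong to a definable family of subsets of a fixed compact set, and $\dim\LL_m\le\ell$. By (D2), a subsequence converges to a definable set $\LL$ with $\dim\LL\le\ell$. For every $z$, some member of $\LL_m$ contains $\Pi_{G_m}z$ and is orthogonal to $z-\Pi_{G_m}z$. In the limit, $\LL$ has the same property for $G$. Apply Lemma \ref{lem:cover} to the spaces $L\times\{0\}$, $L\in\LL$, and use Theorem \ref{thm:dim}.
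\end{proof}

\section{A Packing Estimate for Cones}\label{sect:packing}

For a proper cone $G\subseteq\R^N$, a point $o\in\Int G$ and $t\in(0,1]$, let $\nu(G,o,t)$ be the largest cardinality of a separated subset of $[to,o]$. The aim of this section is the following result.

\begin{theorem}\label{thm:packing}
Let $\G$ be a definable family of proper cones in $\R^N$, each of defect at most $\ell$. For every $\eta>0$ there is $c>0$ such that
\[
\nu(G,o,t)\le c\,t^{-\ell/2-\eta}\qquad\text{for all }G\in\G,\ o\in\Int G,\ t\in(0,1].
\]
For a fixed semialgebraic proper cone $G$ and fixed $o$, there are $c$ and $\kappa$ such that $\nu(G,o,t)\le c\,t^{-\delta(G)/2}(1+|\log t|)^\kappa$.
\end{theorem}

\subsection{Nilpotent Symmetries}

We call a matrix $A$ a \emph{nilpotent symmetry} of $G$ if it is strictly lower triangular and
\begin{equation}\label{eq:sym}
\scp{z-\Pi_Gz,\,A\,\Pi_Gz}=0\qquad\text{for all }z\in\R^N.
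\end{equation}
These matrices form a linear space. The connection between \eqref{eq:sym} and automorphisms of $G$ goes back to Schneider and Vidyasagar \cite{SV}.

\begin{lemma}\label{lem:unip}
Let $G$ be a proper cone and $e\in\Int G$.

(i) If $U$ is unipotent, $UG=G$ and the sequence $(U^ie)_{i\ge0}$ is bounded, then $U=I$.

(ii) If $A$ is a nilpotent symmetry, then $\exp(\tau A)G=G$ for all $\tau\in\R$. If moreover $A\ne0$, then $Ae\ne0$ and $A^2e\neq0$.
\end{lemma}

\begin{proof}
(i) There is $\lambda$ with $U^ie\le\lambda e$ for all $i$, so $U^i[-e,e]\subseteq\lambda[-e,e]$. Thus $U^i$ is a bounded polynomial in $i$, and hence constant.

(ii) Let $z(\tau)=\exp(\tau A)z(0)$ and $v=z-\Pi_Gz$. By \eqref{eq:sym},
\[
\tfrac{d}{d\tau}|v|^2=2\scp{v,Az}=2\scp{v,Av}.
\]
By Gronwall's lemma, $v(0)=0$ implies $v\equiv0$. This proves the first claim. If $Ae=0$, then $\exp A=I$ by (i), so $A=0$. If $A^2e=0$, then $e+\tau Ae\in G$ for all $\tau$, which forces $Ae=0$.
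\end{proof}

The next lemma explains the exponent. When $e$ is moved in a direction $p$, the local length of $Ae$ decays at most like a square root, and it tends to zero only on a space of dimension at most $\delta(G)$.

\begin{lemma}\label{lem:sym}
Let $G$ be a definable proper cone, $e\in\Int G$ and $0\le p\le e$. Let $\mathcal A$ be the space of nilpotent symmetries $A$ with $Ap=0$, equipped with any norm. There are a subspace $\mathcal A_0\subseteq\mathcal A$ with $\dim\mathcal A_0\le\delta(G)$ and $c>0$ such that
\[
|Ae|_{e+(s-1)p}\ge c\,\max\{s^{-1/2}\|A\|,\ \dist(A,\mathcal A_0)\}\qquad\text{for all }A\in\mathcal A,\ s\ge1.
\]
\end{lemma}

\begin{proof}
(a) Let $A\ne0$, $e_s:=e+(s-1)p$ and $\lambda:=|Ae|_{e_s}>0$. Since $Ae_s=Ae$, we have $-\lambda e_s\le Ae_s\le\lambda e_s$. Hence the derivatives of the curves $\tau\mapsto\exp(-\lambda\tau)\exp(\pm\tau A)e_s$ lie in $-G$. For $|\tau|\le1/\lambda$ this gives
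\[
0\le\exp(\tau A)e\le\exp(\tau A)e_s\le3e_s\le3s\,e .
\]
The map $\sigma\mapsto\exp(\sigma A/\lambda)e$ is therefore a polynomial of degree less than $N$ whose norm $|\cdot|_e$ is at most $3s$ on $[-1,1]$. Its quadratic coefficient then satisfies $|A^2e|_e/\lambda^2\le cs$. By Lemma \ref{lem:unip}(ii) and compactness, $|A^2e|_e\ge c\|A\|^2$ on $\mathcal A$. Thus $\lambda\ge cs^{-1/2}\|A\|$.

(b) Put
\[
J:=G^+\cap p^\perp,\qquad V:=J^\perp,\qquad\mathcal A_0:=\{A\in\mathcal A\st Ae\in V\}.
\]
For $b\in J\setminus\{0\}$ we have $|Ae|_{e_s}\ge|\scp{b,Ae}|/\scp{b,e}$. The supremum of the right-hand side over $b$, understood as $0$ if $J=\{0\}$, is a seminorm on $\mathcal A$ with kernel $\mathcal A_0$. It does not depend on $s$. Hence $|Ae|_{e_s}\ge c\dist(A,\mathcal A_0)$.

(c) It remains to bound $\dim\mathcal A_0$. Let $R:=G\cap(e+V)$. We first note that
\begin{equation}\label{eq:interior}
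y+p\in\Int G\qquad\text{for all }y\in R.
\end{equation}
Indeed, if $b\in G^+\setminus\{0\}$ vanished at $y+p$, then $b\in J$ and $0=\scp{b,y}=\scp{b,e}>0$.

Choose $w\in\Int G^+$. The set $M$ of minimizers of $\scp{w,\cdot}$ on $R$ is nonempty and compact. As $e+V$ meets $\Int G$, the multiplier rule gives $v\in G^+$ that vanishes at a point of $M$ and satisfies $w-v\in V^\perp$. The exposed face $F:=G\cap v^\perp$ then satisfies $F\cap R=M$.

Let $\mathcal U$ be the group of unipotent lower triangular matrices $U$ with $UG=G$, $Up=p$ and $UR=R$. If $U\in\mathcal U$ and $UF=F$, then $UM=M$. So for $y\in M$ the orbit of $y+p$ under $U$ is bounded, and $U=I$ by \eqref{eq:interior} and Lemma \ref{lem:unip}(i). Consequently $U\mapsto UF$ is injective on $\mathcal U$.

Finally, let $A\in\mathcal A_0$. The automorphisms $\exp(\tau A)$ fix $p$. Their transposes thus preserve $J$, and they themselves preserve $V$. Therefore
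\[
\exp(A)e-e=\int_0^1\exp(\tau A)Ae\,d\tau\in V,
\]
which shows $\exp A\in\mathcal U$. On nilpotent matrices the exponential is polynomial and injective. So $A\mapsto\exp(A)F$ is a definable injection of $\mathcal A_0$ into $\F(G)$, and Theorem \ref{thm:dim} gives $\dim\mathcal A_0\le\delta(G)$.
\end{proof}

\subsection{Volumes of Definable Sets}

Let $\G$ be as in Theorem \ref{thm:packing}, $G\in\G$ and $o\in\Int G$. Let $Y\subseteq[0,o]$ be definable with $\dim Y\le j$, where $j\ge1$. Denote by $Y'$ the set of points near which $Y$ is a $j$-dimensional $C^1$ manifold. For $t>0$ we give $Y'$ the Riemannian metric that equals $\|\cdot\|_{y+to}$ at $y$. Let $\mu_t^j$ be its volume measure, extended by zero to $Y$, and let $\rho(y,t)$ be the density of $\mu_t^j$ with respect to $j$-dimensional Hausdorff measure. We let $\mu_t^0$ be counting measure.

Write $g=g(y+to)$. In the spirit of Benz\'ecri's compactness theorem \cite{Benzecri}, we consider the normalized data
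\[
\widetilde G:=g^{-1}G,\qquad e:=g^{-1}(y+to),\qquad p:=g^{-1}(to).
\]
In the order of $\widetilde G$ we have $0\le p\le e$ and $\B\subseteq[-e,e]\subseteq\sqrt N\B$. The \emph{test functions} are the following functions of $y$:
\[
\text{the coordinates of $e$ and $p$},\qquad\log g_{11},\dots,\log g_{NN},\qquad\dist(z,\widetilde G)^2\quad(z\in\mathbb Q^N).
\]
We enumerate them once and for all as $h_1,h_2,\dots$. Their level sets are definable. For $t\le1$, each $h_i$ takes its values in an interval of length at most $c_i(1+|\log t|)$, where $c_i$ does not depend on $G$, $o$ or $t$. This is clear except for the logarithms. For these, $to\le y+to\le2o$ and \eqref{eq:john} show that the eigenvalues of the triangular matrix $g(o)^{-1}g$ lie between $t/\sqrt N$ and $2\sqrt N$.

Call $y\in Y'$ \emph{smooth at scale $t$} if $y\mapsto g(y+to)$ is $C^1$ on $Y$ near $y$. For each $t$ this excludes a set of dimension less than $j$. At a smooth point, let $w$ be a tangent vector and put
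\[
\omega:=g^{-1}w,\qquad A:=g^{-1}\partial_wg .
\]
The matrix $A$ is lower triangular, and $\partial_w(g^{-1})=-Ag^{-1}$. The test functions are $C^1$ near $y$, with
\begin{equation}\label{eq:deriv}
\begin{gathered}
\partial_we=\omega-Ae,\qquad\partial_wp=-Ap,\qquad\partial_w\log g_{ii}=A_{ii},\\
\partial_w\dist(z,\widetilde G)^2=2\scp{z-\Pi_{\widetilde G}z,\,A\,\Pi_{\widetilde G}z}.
\end{gathered}
\end{equation}
The last formula follows by differentiating $\min_{x\in G}|z-g^{-1}x|^2$, whose minimizer is unique and continuous in $g$.

We call $y$ \emph{$m$-steady at scale $t$} if it is smooth at scale $t$ and $|\partial_wh_i|\le\|w\|_{y+to}/m$ for all tangent vectors $w$ and all $i\le m$.

\begin{lemma}\label{lem:steady}
Let $\theta>\ell/2$. There is an integer $m$, depending only on $\G$, $j$ and $\theta$, with the following property. If $y$ is $m$-steady at a scale $t\le1$, then
\[
\rho(y,t)\le2^{i\theta}\rho(y,2^it)\qquad\text{for some }i\in\{1,\dots,m\}.
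\]
\end{lemma}

\begin{proof}
Suppose that for every $m$ there is a counterexample, with point $y_m$, scale $t_m$ and normalized data $\widetilde G_m,e_m,p_m$. Identify its tangent space, with the Riemannian norm at scale $t_m$, isometrically with $\R^j$. Then $\omega$ and $A$ become linear maps $\omega_m$ and $A_m$ on $\R^j$, and $\omega_m$ is an isometric embedding.

After passing to a subsequence, $\widetilde G_m$, $e_m$, $p_m$ and $\omega_m$ converge to some $G_\infty$, $e$, $p$ and $\omega$. We have $e+\B\subseteq G_\infty$. If $e\pm h\in G_\infty$ and $0<\lambda<1$, then $e_m\pm\lambda h\in\widetilde G_m$ for large $m$, whence $|h|\le\sqrt N$. So $G_\infty$ is proper, and $0\le p\le e$ in its order. The invertible linear images of the members of $\G$ form a definable family. By Lemma \ref{lem:limit}, $G_\infty$ is definable and $\delta(G_\infty)\le\ell$.

We claim that the maps $A_m$ are bounded. Otherwise there are unit vectors $\alpha_m$ such that, along a subsequence, $\|A_m(\alpha_m)\|\to\infty$ and $A_m(\alpha_m)/\|A_m(\alpha_m)\|\to A\ne0$. Divide \eqref{eq:deriv} by $\|A_m(\alpha_m)\|$ and pass to the limit, using steadiness. We find that $A$ has zero diagonal, that $Ae=0$, and that \eqref{eq:sym} holds for $G_\infty$ and all rational $z$, hence all $z$. This contradicts Lemma \ref{lem:unip}(ii).

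We may thus assume $A_m\to A$. Passing to the limit in \eqref{eq:deriv} once more, we see that every $A(\alpha)$ is a nilpotent symmetry of $G_\infty$ with
\[
A(\alpha)p=0,\qquad A(\alpha)e=\omega(\alpha).
\]
In particular $\alpha\mapsto A(\alpha)$ is injective. The preimage of the space $\mathcal A_0$ of Lemma \ref{lem:sym} therefore has dimension at most $\ell$. Write $\alpha=\alpha_0+\alpha_1$, with $\alpha_0$ in this preimage and $\alpha_1$ orthogonal to it. The lemma provides $c>0$ such that
\[
|\omega(\alpha)|_{e+(s-1)p}\ge2c\,\bigl(s^{-1}|\alpha_0|^2+|\alpha_1|^2\bigr)^{1/2}\qquad\text{for all }\alpha\in\R^j,\ s\ge1.
\]
Fix $s$. Order inequalities pass to the limit, and the unit sphere of $\R^j$ is compact. So for large $m$ the same estimate holds, with $c$ in place of $2c$, for $|\omega_m(\alpha)|_{e_m+(s-1)p_m}$ in the cone $\widetilde G_m$.

In the original coordinates this quantity is $|w|_{y+sto}$, which is at most $\|w\|_{y+sto}$. Taking determinants of the quadratic forms gives
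\[
\rho(y_m,st_m)\ge c^js^{-\ell/2}\rho(y_m,t_m)
\]
for large $m$. Choosing $s=2^i$ with $i\ge1$ and $c^js^{\theta-\ell/2}\ge1$, we obtain a contradiction.
\end{proof}

The points that are not steady will be controlled by sets of lower dimension.

\begin{proposition}\label{prop:volume}
Consider a definable family of triples $(G,o,Y)$ with $G\in\G$, $o\in\Int G$, $Y\subseteq[0,o]$ and $\dim Y\le j$. For every $\theta>\ell/2$ there is $c>0$ such that $\mu_t^j(Y)\le c\,t^{-\theta}$ for all members of the family and all $t\in(0,1]$.
\end{proposition}

\begin{proof}
We use induction on $j$, for all families and all $\theta$ simultaneously. The case $j=0$ is (D1). Let $j\ge1$, take $m$ from Lemma \ref{lem:steady}, and choose $\ell/2<\theta''<\theta'<\theta$.

Let $Y_t$ be the set of points that are smooth but not $m$-steady at scale $t\le1$. At each of them one of $h_1,\dots,h_m$ has a Riemannian gradient of length greater than $1/m$. The coarea formula gives
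\[
\mu_t^j(Y_t)\le m\sum_{i=1}^m\int_\R\mu_t^{j-1}(Y_{i,t,\lambda})\,d\lambda,
\]
where $Y_{i,t,\lambda}$ consists of the points, smooth at scale $t$, at which $h_i=\lambda$ and the gradient of $h_i$ is nonzero. These sets are $(j-1)$-dimensional manifolds or empty. They belong to one definable family, with $t$ and the level as additional parameters. (For the logarithms we use the level of the diagonal entry itself.) The induction hypothesis and the bound on the range of $h_i$ yield
\begin{equation}\label{eq:unsteady}
\mu_t^j(Y_t)\le c\,(1+|\log t|)\,t^{-\theta''}\le c\,t^{-\theta'}.
\end{equation}

Now fix $t$. Almost every $y$ is smooth at all scales $2^it$. Starting at scale $t$, apply Lemma \ref{lem:steady} to $y$ repeatedly, as long as the current scale is at most $1$ and $y$ is $m$-steady at it. We arrive at a scale $\tau=2^it$ with
\[
t^\theta\rho(y,t)\le\tau^\theta\rho(y,\tau),
\]
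where either $\tau\le1$ and $y\in Y_\tau$, or $1<\tau\le2^m$. In the second case $\|\cdot\|_{y+\tau o}\le\sqrt N\|\cdot\|_o$. Integrating over $Y$, and writing $\mathcal H^j$ for Hausdorff measure, we obtain
\[
t^\theta\mu_t^j(Y)\le\sum_{\tau=2^it\le1,\ i\ge0}\tau^\theta\mu_\tau^j(Y_\tau)+2^{m\theta}N^{j/2}\,\mathcal H^j\bigl(g(o)^{-1}Y\bigr).
\]
By \eqref{eq:unsteady} the sum is dominated by the geometric series $c\sum\tau^{\theta-\theta'}$, which is bounded independently of $t$. The last term is bounded by (D1), since $g(o)^{-1}Y\subseteq\sqrt N\B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:packing}]
Take $j=N$ and $Y=[0,o]$, so that
\[
\mu^N_{t/2}(Y)=\int_{[0,o]+to/2}\frac{dz}{\det g(z)}.
\]
If $x$ runs through a separated subset of $[to,o]$, the intervals $[x/2,x]$ are disjoint subsets of the domain of integration. For $z\in[x/2,x]$ we have $g(z)\B\subseteq[-x,x]$. So each interval contributes at least $4^{-N}\vol\B$ to the integral. Hence $\nu(G,o,t)\le c\,\mu_{t/2}^N(Y)$, and Proposition \ref{prop:volume} proves the first claim.

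If $G$ is semialgebraic, then so is the integrand. By (D3), applied to the region below its graph, the integral is asymptotic to $c\,t^{-\gamma}|\log t|^\kappa$. Proposition \ref{prop:volume} forces $\gamma\le\delta(G)/2$.
\end{proof}

\section{Polyhedral Approximation}\label{sect:approx}

\subsection{The Lower Bound}

\begin{proposition}\label{prop:lower}
Let $S$ be a nonempty definable closed convex set. There is $c>0$ such that, for $\eps\in(0,1]$, every polyhedron $Q$ with $d_H(S,Q)\le\eps$ has at least $c\,\eps^{-\delta(S)/2}$ faces.
\end{proposition}

\begin{proof}
Take a ball $Z$ of dimension $\delta(S)$ as in Proposition \ref{prop:regular}(iii). For $z\in Z$, let $z=x+u=\hat x+\hat u$ be the Moreau decompositions for $S$ and $Q$. We have $\scp{u,\hat x-x}\le\eps|u|$ and $\scp{\hat u,x-\hat x}\le\eps|\hat u|$. Adding these gives $|x-\hat x|^2=|u-\hat u|^2\le c\eps$.

Assign to $z$ the face of $Q$ exposed by $\hat u$. If $z_1,z_2$ are assigned the same face, then $\scp{\hat x_1-\hat x_2,\hat u_1-\hat u_2}=0$. Hence
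\[
\gap(x_1,u_2)+\gap(x_2,u_1)=\scp{x_1-x_2,u_1-u_2}\le c\sqrt\eps\,|z_1-z_2|+c\eps .
\]
By Proposition \ref{prop:regular}(iii), $|z_1-z_2|\le c\sqrt\eps$. So the faces of $Q$ divide $Z$ into sets of diameter at most $c\sqrt\eps$, and the claim follows.
\end{proof}

\subsection{From Packings to Polytopes}

The convex hull of a separated set may have far more faces than vertices. Arya, da Fonseca and Mount \cite{AFM} overcome this by placing Macbeath regions in layers according to their volume, and a related construction is used in \cite{VW}. We use a continuous version of their idea, based on the function
\[
\beta(x):=-\log\vol[-x,x],\qquad x\in\Int G,
\]
of a proper cone $G\subseteq\R^N$. It is convex by the Brunn--Minkowski inequality, decreasing in the order of $G$, and tends to $+\infty$ at the boundary. It satisfies $\beta(\lambda x)=\beta(x)-N\log\lambda$.

\begin{lemma}\label{lem:beta}
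Let $x,y\in\Int G$, let $-w\in\partial\beta(x)$, and put $\Delta:=\beta(y)-\beta(x)+\scp{w,y-x}$.

(i) We have $\scp{w,x}=N$, and $\scp{w,h}\ge|h|_x$ for all $h\in G$.

(ii) If $x$ and $y$ are $2$-close, then $\Delta\le2N$.

(iii) If $\Delta\le2N$, then $x$ and $y$ are $\lambda$-close, where $\lambda$ depends only on $N$.
\end{lemma}

\begin{proof}
For $h\in G\setminus\{0\}$, the interval $[-x-h,x+h]$ contains the sum of $[-x,x]$ and the segment from $-h$ to $h$. Adding this segment lengthens every chord of $[-x,x]$ parallel to $h$ by $2|h|$, and the longest such chord has length $2|h|/|h|_x$. Hence
\begin{equation}\label{eq:chord}
\beta(x+h)\le\beta(x)-\log(1+|h|_x).
\end{equation}
Replacing $h$ by $\tau h$ and letting $\tau\searrow0$ gives the inequality in (i). The equation in (i) follows from the scaling rule. In (ii) we have $\beta(y)-\beta(x)\le N\log2$ and $\scp{w,y-x}\le N$.

For (iii), put $M:=|y|_x$. Then $\beta(y)\ge\beta(x)-N\log M$, so (i) gives $M-N\log M\le3N$. This bounds $M$. Moreover $\beta(y)-\beta(x)\le3N$, and \eqref{eq:chord} yields
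\[
\log(1+|x|_y)\le\beta(y)-\beta(x+y)\le3N+N\log(1+M).\qedhere
\]
\end{proof}

By John's theorem, every convex body in $\R^d$ has an affine image $S$ with $\B\subseteq S\subseteq d\B$. We call such a body \emph{normalized}. We then put $N=d+1$, identify $\R^d$ with $\R^d\times\{1\}$, let $G$ be the cone generated by $S$, and let $o=(0,1)$. Affine functions on $\R^d$ are identified with linear functions on $\R^N$, and dilations of $S$ are taken about $o$. Note that $S\subseteq[0,No]$.

\begin{proposition}\label{prop:construct}
Let $S$ be a normalized convex body, let $0<t\le1/(3N)$, and suppose that $\gamma:=2t+3Nt\log(N/t)\le1/2$. There is a polytope $Q$ with $(1-\gamma)S\subseteq Q\subseteq S$ that has at most $\nu(G,o,t/N)$ vertices. The number of edges at each vertex is bounded in terms of $d$ alone.
\end{proposition}

\begin{proof}
Let $X:=\{x\in S\st x\ge to\}=(1-t)S$, and let $X_0$ be a maximal separated subset of $X$. Since $X\subseteq[to,No]$, the set $X_0$ has at most $\nu(G,o,t/N)$ points. On $X$, the function $b(x):=\beta(x)-\beta(No)$ takes values between $0$ and $N\log(N/t)$. Let $Q\subseteq S$ be the convex hull of the points
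\[
\hat x:=\frac{x+3t\,b(x)\,o}{1+3t\,b(x)},\qquad x\in X_0 .
\]

(a) Let $u\in G^+$ satisfy $\scp{u,o}=1$ and vanish at some $y\in S$. By maximality, some $x\in X_0$ is $2$-close to $(1-t)y+to$. Then $\scp{u,x}\le2t$ and $\scp{u,\hat x}\le\gamma$. As this holds for all supporting hyperplanes of $S$, we have $(1-\gamma)S\subseteq Q$.

(b) Let a facet of $Q$ be given by $u$, with $u\ge0$ on $Q$ and $\scp{u,o}=1$. Since $\frac12S\subseteq Q$, we have $u\ge-1$ on $S$. Consider
\[
\Phi(x):=\frac{\scp{u,x}}{3t}+b(x).
\]
This function is nonnegative on $X_0$, and vanishes at $x\in X_0$ exactly if $\hat x$ lies on the facet. Let $\bar x$ minimize $\Phi$ over the relative interior of $S$ in $\R^N$. There is $w$ with $-w\in\partial\beta(\bar x)$ such that the functional $w-u/(3t)$ is constant on $S$. By Lemma \ref{lem:beta}(i),
\[
|o|_{\bar x}\le\scp{w,o}=N+\frac{1-\scp{u,\bar x}}{3t}\le N+\frac2{3t}\le\frac1t .
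\]
Thus $\bar x\in X$, and some point of $X_0$ is $2$-close to $\bar x$.

For $y\in X$, the difference $\Phi(y)-\Phi(\bar x)$ is the quantity $\Delta$ of Lemma \ref{lem:beta} for the pair $\bar x,y$. Part (ii) of that lemma gives $0=\min_{X_0}\Phi\le\Phi(\bar x)+2N$. By part (iii), every $x\in X_0$ with $\hat x$ on the facet is $\lambda$-close to $\bar x$.

(c) Consequently, if $\hat x$ and $\hat y$ lie on a common facet, then $x$ and $y$ are $\lambda^2$-close. For fixed $x$, the corresponding intervals $[y/2,y]$ are disjoint subsets of $\lambda^2[-x,x]$. Each has volume at least $(4\lambda^2)^{-N}\vol[-x,x]$, so there are at most $(4\lambda^4)^N$ of them. This bounds the number of edges at each vertex.
\end{proof}

\subsection{The Approximation Exponent}

\begin{theorem}\label{thm:main}
Let $S\subseteq\R^d$ be a definable convex body with defect $\delta$, and let $\eta>0$. There are $c_1,c_2>0$ such that the following holds for all $\eps\in(0,1/2]$.

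(i) Every polytope $Q$ with $d_H(S,Q)\le\eps$ has at least $c_1\eps^{-\delta/2}$ faces and at least $c_1\eps^{-\delta/2}$ flags.

(ii) There is a polytope $Q\subseteq S$ with $d_H(S,Q)\le\eps$ that has at most $c_2\eps^{-\delta/2-\eta}$ faces and flags. The number of edges at each vertex of $Q$ is bounded in terms of $d$.

The constant $c_2$ can be chosen uniformly over any definable family of convex bodies of diameter at most $1$ and defect at most $\delta$. For a fixed semialgebraic $S$, the bound in (ii) can be replaced by $c\,\eps^{-\delta/2}|\log\eps|^\kappa$ for some $c$ and $\kappa$.
\end{theorem}

\begin{proof}
Every nonempty proper face belongs to a flag, so (i) follows from Proposition \ref{prop:lower}.

The cones over all normalized affine images of the bodies in a definable family form a definable family, and the defects are unchanged. Apply Proposition \ref{prop:construct} with $t=c\,\eps/|\log\eps|$, where $c$ is so small that its hypotheses hold and $\gamma\diam S\le\eps$ for the original body. Transforming back gives $d_H(S,Q)\le\eps$. Theorem \ref{thm:packing}, with $\eta/2$ in place of $\eta$, gives the stated bounds for the number of vertices. A face through a vertex is determined by the edges at that vertex which it contains. So each vertex lies in a bounded number of faces and flags.
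\end{proof}

The Hilbert distance on $\Int S$ is half the logarithm of the cross ratio. Its \emph{volume entropy} is $\liminf_{R\to\infty}R^{-1}\log V(R)$, where $V(R)$ is the Holmes--Thompson volume of the ball of radius $R$ about a fixed point. Vernicos and Walsh \cite{VW} proved that, for every convex body, it equals
\[
2\,\liminf_{\eps\searrow0}\frac{\log n_{\rm fl}(\eps)}{|\log\eps|},
\]
where $n_{\rm fl}(\eps)$ is the least number of flags of a polytope within Hausdorff distance $\eps$ of $S$. Theorems \ref{thm:dim} and \ref{thm:main} now give the following.

\begin{corollary}
The volume entropy of the Hilbert geometry of a definable convex body is an integer, namely the dimension of its set of exposed faces.
\end{corollary}

Some tameness assumption is necessary here and in Theorem \ref{thm:main}, since there are plane convex bodies with entropy strictly between $0$ and $1$ \cite{BBV}.

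\section{Application to Vector Optimization}\label{sect:vectopt}

Let $C\subsetneq\R^q$ be a closed convex cone with nonempty interior. We minimize a $C$-convex map $\Gamma$ over a nonempty convex set $\X$. We assume that $C$, $\Gamma$ and $\X$ are definable, and that the upper image $\P:=\cl(\Gamma[\X]+C)$ is not all of $\R^q$.

We recall the construction in \cite[Section 5]{Heyde}. Choose $k\in\Int C$ and an invertible matrix $T$ with last column $k$. Then $\P=T[\epi f]$ for a convex function $f$ on $\R^{q-1}$, which in our setting is finite and definable. The dual image is $\D=-\epi f^*$. The coupling function
\[
\psi(y,v):=(v_1,\dots,v_{q-1},1)\,T^{-1}y-v_q
\]
is nonnegative on $\P\times\D$. For $y=T(x,f(x))$ and $v=-(u,f^*(u))$ it equals $\gap(x,u)$. For $v\in\D$, the gradient of $\psi(\cdot,v)$ lies in the compact set $\{w\in C^+\st\scp{w,k}=1\}$. The duality map is $\widehat\Psi(F^*)=T[\Psi(-F^*)]$.

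We call $\delta:=\delta(f)$ the defect of the problem. By Proposition \ref{prop:regular},
\[
\delta=\max\bigl\{q-1-\dim F^*-\dim\widehat\Psi(F^*)\st F^*=-F^*_{x(z)},\ z\text{ regular}\bigr\}.
\]
Since $f$ is finite, $\epi f$ has no vertical supporting hyperplanes. So $\delta=\delta(\P)$ by Theorem \ref{thm:dim}. In particular, $\delta$ does not depend on $k$ or $T$.

\begin{definition}
A finite sequence of pairs $(y^i,v^i)\in\P\times\D$ with $\psi(y^i,v^i)=0$ is an \emph{$\eps$-cutting sequence} if
\[
\max\{\psi(y^i,v^j),\psi(y^j,v^i)\}>\eps\qquad\text{for all }i\ne j.
\]
\end{definition}

Such sequences are produced by Benson type algorithms as in \cite{LRU}, whatever rule is used to select vertices. The primal algorithm picks a point $s$ with $\psi(s,v^i)\ge0$ for all $i<j$. It computes the boundary point $y^j=s+\tau k$ of $\P$ and a supporting $v^j$. If the depth $\tau$ of the cut exceeds $\eps$, then $\psi(y^j,v^i)\ge\tau>\eps$ for $i<j$. The dual algorithm picks $s$ with $\psi(y^i,s)\ge0$ for all $i<j$. It lowers the last coordinate by $\tau$ to reach a point $v^j\in\D$, supported by some $y^j$. If $\tau>\eps$, then $\psi(y^i,v^j)>\eps$ for $i<j$. Thus in both cases the cuts of depth greater than $\eps$ form an $\eps$-cutting sequence. Scalar problems that only confirm $\tau\le\eps$ are not counted.

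\begin{theorem}\label{thm:VO}
Under the assumptions of this section, let $W\subseteq\R^q$ be a sufficiently large closed cube centred at the origin, and let $\eta>0$. There are $c_1,c_2>0$ such that, for all $\eps\in(0,1/2]$, each of the following numbers lies between $c_1\eps^{-\delta/2}$ and $c_2\eps^{-\delta/2-\eta}$:

(i) the least number of faces of a polytope $Q$ with $d_H(Q,\P\cap W)\le\eps$;

(ii) the least number of faces of a polyhedron $Q$ with $d_H(Q,\P)\le\eps$, provided that $C$ is polyhedral and pointed and $\P$ is the sum of $C$ and a compact set;

(iii) the greatest length of an $\eps$-cutting sequence with all $y^i\in W$.

For semialgebraic data, $\eps^{-\eta}$ can be replaced by a power of $|\log\eps|$.
\end{theorem}

\begin{proof}
Let $S:=\P\cap W$, with $W$ so large that $S$ is a convex body. By the sum rule for normal cones, every exposed face of $S$ is the intersection of an exposed face of $\P$ with one of the finitely many faces of $W$. Hence $\delta(S)\le\delta$. Let $z$ be a regular point for $\P$ with $r(z)=\delta$. If $\Pi_\P z\in\Int W$, then $\Pi_S=\Pi_\P$ near $z$. So $\delta(S)=\delta$ for large $W$.

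(i) This is now Theorem \ref{thm:main}.

(ii) The lower bound is Proposition \ref{prop:lower}. For large $W$ we have $\P=S+C$. If $Q$ is the polytope of Theorem \ref{thm:main}(ii), then $d_H(Q+C,\P)\le\eps$. Every vertex of $Q+C$ is a vertex of $Q$. The tangent cone there is generated by the edge directions of $Q$ at that vertex and the extreme rays of $C$, so it has a bounded number of faces. Every nonempty face of $Q+C$ contains a vertex, and the upper bound follows.

(iii) For the lower bound, take a ball $Z$ of dimension $\delta$ for $f$ as in Proposition \ref{prop:regular}(iii), and let $W$ contain $T(x(z),f(x(z)))$ for all $z\in Z$. The points of a grid in $Z$ whose mesh is a large multiple of $\sqrt\eps$ yield an $\eps$-cutting sequence of the required length.

For the upper bound, normalize $S$ and form $G$ and $o$ as in Section \ref{sect:approx}. The affine functions $\psi(\cdot,v^i)$ become elements $u_i\in G^+$ with $\scp{u_i,y^i}=0$. Their gradients are bounded and they vanish somewhere on $S$. So $\scp{u_i,o}\le M$ for some $M\ge1$ that is independent of the sequence. Put
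\[
t:=\eps/M,\qquad x^i:=y^i+to\in[to,(N+1)o].
\]
If $x^j\le2x^i$, then applying $u_i$ gives $\psi(y^j,v^i)\le t\scp{u_i,o}\le\eps$. Hence no two of the $x^i$ are $2$-close. The length of the sequence is therefore at most $\nu(G,o,t/(N+1))$, and Theorem \ref{thm:packing} completes the proof.
\end{proof}

\begin{example}
Let $\Gamma$ be linear, let $C$ be polyhedral, and let $\X$ be a nonempty compact intersection of an affine subspace with
\[
\Lambda=\R_+^l\times\mathbb S_+^{m_1}\times\dots\times\mathbb S_+^{m_s},
\]
where $\mathbb S^m_+$ is the cone of positive semidefinite $m\times m$ matrices. The faces of $\mathbb S^m_+$ are all exposed and correspond to the subspaces of $\R^m$. Therefore
\[
\delta(\mathbb S_+^m)=\max_{0\le r\le m}r(m-r)=\lfloor m^2/4\rfloor .
\]
The set $\P$ is a linear image of an affine section of $\Lambda\times C$. The preimage of a face of $\P$ is a face of this section, and is determined by the smallest face of $\Lambda\times C$ that contains it. This gives a definable injection of $\F(\P)$ into $\F(\Lambda\times C)$. As the faces of a product are the products of faces, we obtain
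\[
\delta\le\sum_{i=1}^s\lfloor m_i^2/4\rfloor .
\]
This bound on the exponent in Theorem \ref{thm:VO} does not depend on the number of objectives or of linear constraints.

The exponent for the total number of faces can exceed the exponent for vertices. Let $S$ be the set of matrices of trace one in $\mathbb S_+^m$, viewed as a convex body in its affine hull. Its support function is the largest eigenvalue. So the matrices $\xi\xi^T$, with $\xi$ in a $c\sqrt\eps$-net of the unit sphere, give an $\eps$-approximation with $O(\eps^{-(m-1)/2})$ vertices. By Theorem \ref{thm:main}, the least total number of faces is $\eps^{-\lfloor m^2/4\rfloor/2}$ up to logarithmic factors. For $m=4$, for instance, $O(\eps^{-3/2})$ vertices suffice and the least number of faces is about $\eps^{-2}$, whereas the worst-case order in this dimension is $\eps^{-4}$.
\end{example}

\end{document}
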